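\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Sharp approximation rates for SympNets:\\ Counting neurons and bits in symplectic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal approximation theorems for symplectic networks (SympNets) do not say how large a network has to be. We prove quantitative versions with matching lower bounds. For the sigmoid and other common activations, every $C^\gamma$ symplectic map in $2d$ variables, $\gamma>1$, that is a $C^1$ limit of SympNets is approximated in the $C^r$ norm, $r<\gamma$, with error $O(n^{-(\gamma-r)/d})$ by G-SympNets and LA-SympNets with $n$ neurons. The exponent is twice the classical one, there is no logarithmic loss, and the phase space is not enlarged. For piecewise rational activations this rate is optimal over all real weights. For G-SympNets with $B$-bit weights, $\log n\lesssim B\le n$, we show that the worst-case error has the exact order $(nB)^{-(\gamma-r)/(2d)}$, for the sigmoid as well. The main construction turns any network that classifies the cells of a lattice into one that deforms exactly the selected cells.
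\end{abstract}

\section{Introduction}

A universal approximation theorem justifies an architecture, while an approximation rate tells what the architecture costs. For unconstrained networks the rates are well understood. Linear methods with $n$ parameters approximate $C^\gamma$ functions of $k$ variables with uniform error of order $n^{-\gamma/k}$. Deep networks can double the exponent by storing many bits in one weight and extracting them layer by layer (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). Up to logarithms, the same holds for smooth activations and for norms involving derivatives (Yang and He, 2025). We ask whether a network can be equally efficient when each of its layers must preserve the symplectic structure.

Write $x=(p,q)\in\R^d\times\R^d$ and $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$.

\begin{definition}
For an open set $U\subset\R^{2d}$ and $s\ge1$, let $\mathcal{SP}^s(U)$ be the set of $C^s$ maps $F:U\to\R^{2d}$ that are symplectic, meaning $DF^TJ\,DF=J$.
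\end{definition}

The main examples are the phase flows of Hamiltonian vector fields $X_H=J^{-1}\nabla H$. To learn them, Jin et al.\ (2020) introduced LA-SympNets and G-SympNets and established $C^r$ universal approximation theorems for both (their Theorems 4 and 5). Their proof rests on the approximation by H\'enon-like maps due to Turaev (2002), which also underlies the networks of Burby et al.\ (2020). Density theorems have since been obtained in the analytic topology (Berger and Turaev, 2025), for other layers (Tapley, 2024), for time-dependent networks (Canizares et al., 2024; Janik and Benner, 2025) and for symplectic embeddings (Feng et al., 2026). Several of these proofs estimate the error of a splitting method in terms of the number of time steps. We know of no published result that gives the optimal network size for a smoothness class of symplectic maps.

The unconstrained constructions do not transfer directly. They copy the input, compute in spare coordinates and add up local pieces. A SympNet has no spare coordinates and can only compose. It must also control derivatives on the whole domain, including the gaps between the cells of a grid, where bit extraction behaves wildly. We overcome these difficulties and obtain the following results:
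\begin{itemize}
\item SympNets with $n$ neurons approximate $C^\gamma$ symplectic maps in $C^r$ with error $O(n^{-(\gamma-r)/d})$, for every $d\ge1$.
\item For a target that is merely $C^r$, the error is controlled by the modulus of continuity of its $r$-th derivative at scale $n^{-1/d}$.
\item G-SympNets of depth $O(L)$ with $O(L)$-bit weights achieve $O((nL)^{-(\gamma-r)/(2d)})$ for $\log_2n\le L\le n$. No activation does better with as many bits.
\item For piecewise rational activations, arbitrary real weights cannot improve on $n^{-(\gamma-r)/d}$.
\end{itemize}

Section~\ref{sec:setup} specifies the networks, targets and activations. Section~\ref{sec:arch} builds the blocks from which our networks are assembled. The theorems are stated in Section~\ref{sec:theory}, discussed in Section~\ref{sec:summary} and proved in Appendix~\ref{app}.

\section{Problem setup}\label{sec:setup}

We use the modules of Jin et al.\ (2020). A \emph{gradient module} of width $w$ is the map
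\[
(p,q)\mapsto\big(p+K^T\mathrm{diag}(a)\sigma(Kq+b),\,q\big),\qquad K\in\R^{w\times d},\quad a,b\in\R^w,
\]
or the same map with the roles of $p$ and $q$ exchanged. An \emph{activation module} is the case $K=I$, $b=0$. The \emph{linear modules} are the affine symplectic maps. Every symplectic matrix is a product of at most nine matrices $\left(\begin{smallmatrix}I&S\\0&I\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}I&0\\S&I\end{smallmatrix}\right)$ with $S$ symmetric (Jin et al., 2020, Theorem 3).

An \emph{LA-SympNet} alternates linear and activation modules. A \emph{G-SympNet} is a composition of gradient modules. Its \emph{depth} is the number of modules, and its number of \emph{neurons} is the sum of their widths. It has \emph{$B$-bit weights} if all entries of all $K,a,b$ lie in $2^{-B}\Z\cap[-2^B,2^B]$.

Not every symplectic map can be approximated. The map $(p,q)\mapsto\sqrt{2p}\,(\cos q,\sin q)$ is symplectic on $\{p>0\}\subset\R^2$. Any map $C^1$-close to it takes the value $(\sqrt2,0)$ both near $(1,0)$ and near $(1,2\pi)$, whereas SympNets are injective. The theorems of Jin et al.\ (2020), which are stated for all of $\mathcal{SP}^r(U)$, therefore need a restriction on the target. We impose the weakest one possible for $r\ge1$.

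\begin{definition}
A map $F\in\mathcal{SP}^1(U)$ is \textbf{admissible} if on each compact subset of $U$ it is a $C^1$ limit of compositions of shears $(p+\nabla V(q),q)$ and $(p,q+\nabla V(p))$, with potentials $V\in C^2(\R^d)$.
\end{definition}

Every SympNet with a $C^1$ activation is such a composition. Turaev (2002) proved that an injective $C^k$ symplectic map of a ball, $k\ge1$, is on compact subsets a $C^k$ limit of compositions of H\'enon-like maps, and these are compositions of shears. Hence all symplectic diffeomorphisms of $\R^{2d}$ are admissible. So are phase flows of $C^2$ Hamiltonians, as one sees by cutting off the Hamiltonian.

\begin{definition}
An activation $\sigma\in C^{r+3}(\R)$ is \textbf{$r$-sigmoidal} if its derivatives of orders $0,\dots,r+3$ grow at most polynomially and some finite combination $\sigma_*=c_0+\sum_ic_i\sigma(\cdot+b_i)$ satisfies
\begin{equation}\label{eq:sig}
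|D^j(\sigma_*-\mathbf 1_{(0,\infty)})(t)|\le C|t|^{-j-1},\qquad t\ne0,\quad0\le j\le r+1.
\end{equation}
\end{definition}

The sigmoid, $\tanh$ and $\arctan$ are $r$-sigmoidal for every $r$. So are softplus and GELU, with $\sigma_*(t)=\sigma(t+1)-\sigma(t)$. Any piecewise polynomial step function of class $C^{r+3}$ is also $r$-sigmoidal.

Distances are measured in the maximum norm, and $\norm{\cdot}_k$ is the $C^k$ norm on the whole space. A map is \emph{supported} in a set if it is the identity outside that set.

\section{Architecture}\label{sec:arch}

We first work with spline layers, for which the cancellations we need are exact. They are converted into gradient modules in Appendix~\ref{app}. Fix integers $s\ge1$ and $0\le r\le s$, and put
\[
m=s+2,\qquad\mu=m+4.
\]
In this section, implied constants depend only on $d$ and $s$.

\subsection{Spline modules}

A \emph{spline} is a function $f(t)=P(t)+\sum_{j=1}^Tc_j(t-t_j)_+^\mu$, where $P$ is a polynomial of degree at most $\mu$. It is of class $C^{m+3}$. Its \emph{data} are the knots $t_j$, the numbers $c_j$ and the coefficients of $P$. By integrating a B-spline, fix a spline $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$.

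A \emph{kick} with profile $f$ and Euclidean unit direction $k\in\R^d$ is one of the symplectic maps
\[
(p,q)\mapsto(p+f(k\cdot q)k,\ q),\qquad(p,q)\mapsto(p,\ q+f(k\cdot p)k).
\]

\begin{definition}
A \textbf{word} of length $t$ is a composition $g_t\circ\dots\circ g_1$ of kicks with spline profiles. Its \textbf{cost} is $t$ plus the total number of knots, and its \textbf{prefixes} are the maps $g_j\circ\dots\circ g_1$, $0\le j\le t$. For $B\ge1$, it is \textbf{$B$-tame} if $2^B$ bounds all its data, the values of its prefixes at $0$, and the derivatives of its prefixes of orders $1,\dots,r+1$ on $\R^{2d}$.

For integers $N\ge2$ and $\ell\ge1$, an \textbf{$(N,\ell)$-block} is an $O(\ell+\log N)$-tame word of length $O(\ell)$ and cost $O(N^{2d}/\ell+N+\ell)$.
\end{definition}

Tameness serves only to count bits. A symplectic matrix $A$ has inverse $J^{-1}A^TJ$, so the inverse of a $B$-tame word is $O(B)$-tame. The same holds for a composition of $O(1)$ such words, and for a conjugate by $x\mapsto\lambda x+\xi$ with $2^{-B}\le\lambda\le2^B$ and $|\xi|\le2^B$. Every affine symplectic map is a word of cost $O(1)$, by the triangular factorization and the spectral theorem. Finally, since the chain rule is linear in the outer map,
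\begin{equation}\label{eq:chain}
\max_{j\le t}\norm{DG_j}_r=O(1)\quad\Longrightarrow\quad\norm{D(G_t\circ\dots\circ G_1)}_r\le2^{O(t)}.
\end{equation}

We write $\Gamma_N=\Z^{2d}\cap[-N,N]^{2d}$ and call $Q_\nu=\nu+[-\frac1{8d},\frac1{8d}]^{2d}$ the \emph{cell} of $\nu\in\Z^{2d}$.

\subsection{Classifier blocks}

The first block separates an arbitrary set of cells from the remaining ones. It is a symplectic form of bit extraction (Bartlett et al., 1998). The digits are shifted by a smooth baker's map, in the spirit of Moore (1990).

\begin{lemma}\label{lem:class}
For all $N\ge2$, $\ell\ge1$ and $\I\subset\Gamma_N$ there are an $(N,\ell)$-block $A$ and a number $1\le R\le2^{O(\ell+\log N)}$ such that $q_1\circ A\le R$ on $Q_\nu$ for $\nu\in\I$, and $q_1\circ A\ge2R$ on $Q_\nu$ for $\nu\in\Gamma_N\setminus\I$.
\end{lemma}

\begin{proof}
Given $T$ intervals at mutual distance at least $1/2$, a constant plus $T-1$ steps $c\chi(2(t-t_j))$ can take any prescribed values on them. So one kick of cost $O(T)$ can read which interval contains a coordinate and add a prescribed number to the conjugate coordinate.

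Three such kicks perform a \emph{relabeling} in a coordinate plane. Suppose that $|p|\le P$ with $P\ge1$, that $q$ is within $1/4$ of some $j\in\{0,\dots,T-1\}$, and that $v_0,\dots,v_{T-1}$ are distinct integers. Add $3Pj$ to $p$, then add $v_j-j$ to $q$, then subtract $3Pj$ from $p$. Each time, $j$ can be read from the other coordinate. The net effect is to add $v_j-j$ to $q$.

\emph{Addressing.} After a translation we have $\nu\in\{0,\dots,M-1\}^{2d}$ with $M=2N+1$. We follow a point of $Q_\nu$. In each plane $(p_i,q_i)$, relabel $\nu_{d+i}$ as $M^{2i-2}\nu_{d+i}$, and then add $M^{2i-1}\nu_i$ to $q_i$. Apply the linear symplectic map that replaces $q_1$ by $q_1+\dots+q_d$ and $p_i$ by $p_i-p_1$ for $i\ge2$. Now $|p_1|\le M$, and $q_1$ is within $1/8$ of an integer in $[0,M^{2d})$ that determines $\nu$. Call it the address of $\nu$. The cost so far is $O(N)$. From here on we work in the plane $(p,q)=(p_1,q_1)$.

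\emph{Loading.} Write the address as $j\ell+i$ with $0\le i<\ell$ and $0\le j<T=\lceil M^{2d}/\ell\rceil$. For $0\le t<\ell$, let $\epsilon_{j,t}=1$ if $j\ell+t$ is the address of a point outside $\I$, and $\epsilon_{j,t}=0$ otherwise. Put $R=16^\ell MT$ and perform four operations:
\begin{enumerate}
\item add $3Mj$ to $p$, reading $j$ from $q$;
\item subtract $j\ell$ from $q$, reading $j$ from $p$;
\item relabel $i$ as $2R\,16^{-i-1}$, with $P=3MT$;
\item add $R\sum_{t<\ell}\epsilon_{j,t}16^{-t-1}$ to $q$, reading $j$ from $p$.
\end{enumerate}
They cost $O(T+\ell)$. After division by $R$, the coordinates satisfy
\begin{equation}\label{eq:digits}
|p|\le3,\qquad\Big|q-\sum_{t<\ell}z_t16^{-t-1}\Big|\le\frac{16^{-\ell}}8,
\end{equation}
where $z_t=\epsilon_{j,t}+2\delta_{ti}\in\{0,1,2,3\}$. The digit $3$ occurs if and only if $\nu\notin\I$.

\emph{Reading.} Fix a compactly supported spline $g$ that equals $z$ on $[z-\frac13,z+\frac13]$ for $z=0,1,2$ and vanishes on $[\frac83,\infty)$. Let $\mathcal B$ be the word that applies $(p,q)\mapsto(p/16,16q)$, then adds $g(q)$ to $p$, then subtracts $g(p)$ from $q$. Under \eqref{eq:digits} we have $|16q-z_0|\le\frac15+\frac18<\frac13$ and $|p/16|<\frac13$.

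If $z_0\le2$, then $\mathcal B(p,q)=(p/16+z_0,16q-z_0)$, which satisfies \eqref{eq:digits} with the remaining $\ell-1$ digits. If $z_0=3$, then $\mathcal B(p,q)=(p/16,16q)$ lies in $\{|p|\le3,\ q\ge2\}$, and $\mathcal B$ maps this set into itself. After $\ell$ iterations, therefore, $|q|\le1/8$ if $\nu\in\I$, and $q\ge2$ otherwise. We complete $A$ with $\ell$ copies of $R\mathcal B(\cdot/R)$.

Addressing and loading use $O(1)$ kicks whose data and derivatives are at most $2^{O(\ell+\log N)}$. The last part is tame by \eqref{eq:chain}.
\end{proof}

\subsection{Lattice blocks}

The second block deforms many cells at once and is exactly the identity between them. We need its Hamiltonian to have nonzero mean on a cell, so that it can later serve as a mollifier.

\begin{lemma}\label{lem:lattice}
There are $a_0>0$, a nonzero function $h\ge0$ of class $C^{m+3}$ vanishing outside $Q_0$, and symplectic diffeomorphisms $\pi_a$, $|a|\le a_0$, supported in $Q_0$, such that
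\begin{equation}\label{eq:pi}
\norm{\pi_a-\id-aX_h}_{m+1}=O(a^2),
\end{equation}
and the following holds. For each $N\ge2$ there is an $O(\log N)$-tame word $P_a$ of length $O(1)$ and cost $O(N)$ that is supported in $\bigcup_{\nu\in\Gamma_{2dN}}Q_\nu$ and equals $\nu+\pi_a(x-\nu)$ on $Q_\nu$ for every $\nu\in\Gamma_N\cap2\Z^{2d}$.
\end{lemma}

\begin{proof}
Set $p_0=p_{d+1}=0$, and introduce the linear forms $z_{2i-1}=p_{i-1}+p_i$ for $1\le i\le d+1$ and $z_{2i}=q_i$ for $1\le i\le d$. Let $\delta=1/(32d^2)$. For a spline $\rho$ with values in $[0,\delta]$ and for $0\le\tau\le\delta$, define
\[
y_1=z_1+\tau,\qquad y_{j+1}=z_{j+1}+\rho(y_j)\quad(1\le j\le2d),\qquad H_\tau=y_{2d+1}.
\]
Let the kick $K_1$ add $\rho(z_1+\tau)$ to $q_1$. Let $K_{2i}$ add $\rho(q_i)$ to $p_i$, and for $2\le i\le d$ let $K_{2i-1}$ add $\rho(z_{2i-1})$ to both $q_{i-1}$ and $q_i$. Among the forms $z_1,\dots,z_{2d+1}$, the kick $K_j$ changes only $z_{j\pm1}$. Hence $H_\tau=p_d\circ G_\tau$ with $G_\tau=K_{2d}\circ\dots\circ K_1$. The flow $\phi_\tau^a$ of $H_\tau$ is thus the conjugate by $G_\tau$ of a translation in $q_d$, and is a word of length $O(1)$.

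The word $\phi_0^{-a}\circ\phi_\delta^a$ is the time-$a$ map of the time-dependent Hamiltonian $(H_\delta-H_0)\circ\phi_0^t$, and
\begin{equation}\label{eq:prod}
H_\delta-H_0=\int_0^\delta\prod_{j=1}^{2d}\rho'(y_j)\,d\tau.
\end{equation}
For $\rho=\rho_0:=\delta\chi(\cdot/\delta)$, call this word $\pi_a$ and put $h=H_\delta-H_0$. Then $h\ge0$, and $h\ne0$ because $x\mapsto(y_1,\dots,y_{2d})$ is onto. Since $\pi_a(x)$ is $C^{m+3}$ in $(a,x)$ with bounded derivatives, Taylor's formula gives \eqref{eq:pi}. For
\[
\rho=\sum_{|j|\le2N}(-1)^j\rho_0(\cdot-j),
\]
which also has values in $[0,\delta]$, call the word $P_a$. It has the stated length, cost and tameness.

Since $|y_j-z_j|\le\delta$, the function \eqref{eq:prod} vanishes unless each of $z_1,\dots,z_{2d}$ is within $2\delta$ of an integer in $[-2N,2N]$. Solving for $x$, we see that $x$ is then within $2d\delta=1/(16d)$ of $\Gamma_{2dN}$. In the same way, $h$ vanishes unless $|x|\le1/(16d)$.

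If $\nu\in\Gamma_N\cap2\Z^{2d}$, each $z_j(\nu)$ is an even integer in $[-2N,2N]$, and $|y_j-z_j(\nu)|<1/2$ on $Q_\nu$. So on $Q_\nu$ the function $H_\tau$ built from $\rho$ is, up to a constant, the translate by $\nu$ of the one built from $\rho_0$. The fields $X_{H_\tau}$ are bounded independently of $N$. Choose $a_0$ so that their flows move points by at most $1/(64d)$ in time $a_0$. Then only points within $5/(64d)$ of the lattice points above are moved by $P_a$ or $\pi_a$, and their trajectories under the two flows stay in their cells. The remaining assertions follow.
\end{proof}

\subsection{Masked blocks}

For a finite set $\I\subset2\Z^{2d}$ and $|a|\le a_0$, let $\Pi_{a,\I}$ equal $\nu+\pi_a(x-\nu)$ on $Q_\nu$ for $\nu\in\I$, and the identity elsewhere. We realize this map by classifying the cells, expelling the unwanted ones and undoing the classification. The last step is the uncomputation of Bennett (1973).

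\begin{lemma}\label{lem:mask}
For all $N\ge2$, $\ell\ge1$, $|a|\le a_0$ and $\I\subset\Gamma_N\cap2\Z^{2d}$, some $(N,\ell)$-block coincides with $\Pi_{a,\I}$ on $[-N,N]^{2d}$.
\end{lemma}

\begin{proof}
Take $A$ and $R$ from Lemma~\ref{lem:class}, applied to $\I\subset\Gamma_{2dN}$. Let $\mathcal Q=[-3dN,3dN]^{2d}$ and $Z=1+\operatorname{diam}A(\mathcal Q)$, so that $Z\le2^{O(\ell+\log N)}$. Let the kick $K$ add $Z\chi(q_1/R-1)$ to $p_1$, and put $G=A^{-1}\circ K\circ A$.

If $\nu\in\I$, then $G$ is the identity on $Q_\nu$. If $x\in Q_\nu$ with $\nu\in\Gamma_{2dN}\setminus\I$, then $K$ moves $A(x)$ by $Z$, so $G(x)\notin\mathcal Q$. The block $G\circ P_a\circ G^{-1}$ is supported in the union of the sets $G(Q_\nu)$, $\nu\in\Gamma_{2dN}$. Those that meet $\mathcal Q$ are the cells with $\nu\in\I$, and on them the block equals $P_a$.
\end{proof}

The identity holds on the whole cube, however strongly $A$ distorts the gaps between cells. This is what makes bit extraction compatible with $C^r$ estimates.

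\section{Theory of SympNets}\label{sec:theory}

\subsection{Approximation properties}

\begin{theorem}[Approximation rate for G-SympNets]\label{thm:G}
Let $s\ge1$ and $0\le r\le s$ be integers, let $\sigma$ be $r$-sigmoidal, and let $F\in\mathcal{SP}^s(U)$ be admissible. Let $W\subset U$ be compact, and let $\omega$ be the modulus of continuity of $D^sF$ on a compact neighborhood $W'\subset U$ of $W$. There is an integer $C$ such that, for all integers $n\ge2$ and $\log_2n\le L\le n$, some G-SympNet $\psi$ with at most $Cn$ neurons, depth at most $CL$ and $CL$-bit weights satisfies
\begin{equation}\label{eq:main}
\norm{F-\psi}_{C^r(W)}\le C\,t^{s-r}\big(t+\omega(t)\big),\qquad t=(nL)^{-1/(2d)}.
\end{equation}
\end{theorem}

\begin{theorem}[Approximation rate for LA-SympNets]\label{thm:LA}
Under the same hypotheses, \eqref{eq:main} holds with $t=n^{-1/d}$ for an LA-SympNet with at most $Cn$ activation modules, and hence with $O(n)$ parameters.
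\end{theorem}

The case $s=r$ recovers universal approximation for these activations, with no extra smoothness of the target. Applying the theorems with $s-1$ in place of $s$ and with $L=n$ gives the following.

\begin{corollary}
Let $s\ge2$, $0\le r<s$ and $H\in C^{s+1}$, separable or not. On any compact subset of its domain, the phase flow of $H$ at a fixed time is approximated in $C^r$ with error $O(n^{-(s-r)/d})$ by sigmoid-activated G-SympNets and LA-SympNets with $O(n)$ parameters.
\end{corollary}

\subsection{Optimality}

Let $\gamma=s+\alpha$ with $s\ge1$ and $0<\alpha\le1$, and fix $R_0>0$. Let $\mathcal K^\gamma$ be the set of symplectic diffeomorphisms $F$ supported in $[0,1]^{2d}$ with $\norm{F-\id}_{C^{s,\alpha}}\le R_0$. For $0\le r\le s$ define
\[
\mathcal E(n)=\sup_{F\in\mathcal K^\gamma}\ \inf_\psi\ \norm{F-\psi}_{C^r([0,1]^{2d})},
\]
where $\psi$ ranges over the G-SympNets with at most $n$ neurons, of any depth and with any real weights. Define $\mathcal E(n,B)$ in the same way with $B$-bit weights.

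\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\sigma$ be $r$-sigmoidal. For some constant $C$ and all large $n$, the following hold with constants independent of $n$ and $B$.
\begin{enumerate}
\item[(i)] If $C\log n\le B\le n$, then $\mathcal E(n,B)\asymp(nB)^{-(\gamma-r)/(2d)}$. The lower bound holds for every $B\ge1$ and every $C^r$ activation.
\item[(ii)] If $\sigma$ is piecewise rational with finitely many pieces, then $\mathcal E(n)\asymp n^{-(\gamma-r)/d}$. The same is true for LA-SympNets with at most $n$ activation modules.
\end{enumerate}
\end{theorem}

\section{Summary}\label{sec:summary}

We have replaced the density theorems for SympNets by rates that are optimal in the number of bits and, for piecewise rational activations, in the number of neurons. The exponent is the same as for unconstrained deep networks in $2d$ variables, although every layer is an exactly symplectic map of the original phase space.

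The results have limits. Condition \eqref{eq:sig} excludes some of the $r$-finite activations allowed by Jin et al.\ (2020), such as the Gaussian. For the sigmoid we prove optimality with $B$-bit weights, but not with unrestricted real weights. We have not tracked how the constants depend on $d$, and we make no claim that training finds these networks.

\appendix
\section{Proofs for the approximation theorems}\label{app}

Lemmas~\ref{lem:sim} and~\ref{lem:stab} convert words into G-SympNets. Lemma~\ref{lem:step} uses masked blocks to remove an error at one scale, and Lemma~\ref{lem:red} reduces the problem to maps near the identity. In the first two lemmas, constants may also depend on $\sigma$.

\begin{lemma}\label{lem:sim}
Let $\sigma$ be $r$-sigmoidal and $Y\ge2$. Let $g$ be a kick whose profile is a spline with $T\le Y$ knots and data bounded by $Y$. Then some G-SympNet of depth $O(1)$, with $O(T+1)$ neurons and $O(\log Y)$-bit weights, is within $1/Y$ of $g$ in $C^r([-Y,Y]^{2d})$.
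\end{lemma}

\begin{proof}
We use the following consequence of the chain rule.

$(*)$ Consider $O(1)$ maps whose $C^{r+1}([-X,X]^{2d})$ norms are at most $X^{O(1)}$ for all $X\ge Y$. Let $X'$ be a sufficiently large fixed power of $X$. If each map is changed by at most $1/X'$ in $C^r([-X',X']^{2d})$, then their composition changes by at most $1/(4X)$ in $C^r([-X,X]^{2d})$.

Until the final rounding, all kicks have the direction $k$ of $g$. They act only on $(k\cdot p,k\cdot q)$, so we may take $d=1$. Call a function $f$ \emph{cheap} if two conditions hold for all $X\ge Y$. First, $\norm f_{C^{r+1}([-X,X])}\le X^{O(1)}$. Second, for $|c|\le X$, both kicks with profile $cf$ are approximated within $1/X$ in $C^r([-X,X]^2)$ by G-SympNets of depth $O(1)$, with $O(T+1)$ neurons and real weights bounded by $X^{O(1)}$. By $(*)$, a linear combination of $O(1)$ cheap functions with coefficients bounded by $Y^{O(1)}$ is cheap.

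\emph{The functions $1,t,t^2$ are cheap.} By \eqref{eq:sig}, $\sigma$ is not a polynomial. For $j\le2$ choose $b$ with $\sigma^{(j)}(b)\ne0$. Take the $j$-th difference of $w\mapsto\sigma(b+wt)$ at the points $\delta,\dots,(j+1)\delta$, and divide it by $\delta^j\sigma^{(j)}(b)$. The result is the profile of a gradient module and equals $t^j+O(\delta X^{O(1)})$ in $C^r([-X,X])$. Take for $\delta$ a suitable negative power of $X$.

It follows that every function
\begin{equation}\label{eq:steps}
\sum_{j\le T}c_j\sigma_*(\lambda(t-t_j)),\qquad 1\le\lambda\le Y^{O(1)},\quad|c_j|,|t_j|\le Y^{O(1)},
\end{equation}
is cheap, being a constant plus the profile of one gradient module.

\emph{If $f$ is cheap and $\norm f_{C^{r+2}([-X,X])}\le X^{O(1)}$, then $(f^2)'$ is cheap.} We use the double commutator familiar from the modified potential of Takahashi and Imada (1984). Apply five kicks that add, in this order,
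\[
f(q)/\delta\text{ to }p,\quad-c\delta^2p\text{ to }q,\quad-2f(q)/\delta\text{ to }p,\quad-c\delta^2p\text{ to }q,\quad f(q)/\delta\text{ to }p.
\]
The output is $\big(p+[f(q)-2f(q')+f(q'')]/\delta,\ q''\big)$, where
\[
q'=q-c\delta f(q)-c\delta^2p,\qquad q''=q'-c\delta\big(f(q)-2f(q')\big)-c\delta^2p.
\]
At $\delta=0$ we have $\partial_\delta q'=-cf(q)$ and $\partial_\delta q''=0$. By Taylor's formula in $\delta$, the output is $(p+2cf(q)f'(q),q)+O(\delta X^{O(1)})$ in $C^r([-X,X]^2)$. Take for $\delta$ a negative power of $X$ and apply $(*)$.

By polarization, $(f_1f_2)'$ is cheap for any two such functions. Since $(t^2t^j)'=(j+2)t^{j+1}$, all monomials of degree at most $\mu+1$ are cheap.

Now let $f=P+\sum_jc_j(t-t_j)_+^\mu$ be the profile of $g$, and put
\[
\tilde f=P+\frac1{\mu+1}\Big(\sum_jc_j(t-t_j)^{\mu+1}\sigma_*(\lambda(t-t_j))\Big)'.
\]
By \eqref{eq:sig}, for $i\le r+1$ the $i$-th derivative of $t^{\mu+1}\sigma_*(\lambda t)-t_+^{\mu+1}$ is $O(|t|^{\mu-i}/\lambda)$. So $\tilde f-f$ has $C^r$ norm at most $1/(4Y)$ on the required interval when $\lambda$ is a large fixed power of $Y$. Expanding the powers $(t-t_j)^{\mu+1}$ gives $\tilde f=P+\sum_{i=0}^{\mu+1}(t^if_i)'$ with each $f_i$ of the form \eqref{eq:steps}. Thus $\tilde f$ is cheap.

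Returning to dimension $d$ changes norms and ranges by constant factors, which are absorbed by replacing $Y$ with a power of $Y$. Finally, round the weights to multiples of $2^{-B}$, where $B$ is a large multiple of $\lceil\log_2Y\rceil$. The derivatives of $\sigma$ grow polynomially, so $(*)$ controls the rounding error.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\sigma$ be $r$-sigmoidal, and let a word have length $t$ and cost $n$. Suppose that $Y\ge2$ bounds $n$, the data of the word, and the $C^{r+1}([-\rho-2,\rho+2]^{2d})$ norms of its prefixes. Then some G-SympNet of depth $O(t)$, with $O(n)$ neurons and $O(\log Y)$-bit weights, is within $1/Y$ of the word in $C^r([-\rho,\rho]^{2d})$.
\end{lemma}

\begin{proof}
Write $\mathcal Q_i=[-\rho-i,\rho+i]^{2d}$. Let $g_j$ be the kicks and $G_j$ the prefixes. Let $\tilde g_j$ be given by Lemma~\ref{lem:sim} with $Y'=Y^{C'}$ in place of $Y$, where $C'$ is large. Then
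\[
\tilde g_t\circ\dots\circ\tilde g_1=G_t\circ\theta_t\circ\dots\circ\theta_1,\qquad\theta_j=G_j^{-1}\circ\tilde g_j\circ G_{j-1}.
\]
Since $G_j$ is symplectic, the derivatives of $G_j^{-1}$ up to order $r+1$ are at most $Y^{O(1)}$ on $G_j(\mathcal Q_2)$. In particular, this set contains a $Y^{-O(1)}$-neighborhood of $G_j(\mathcal Q_1)$. The difference $\Delta_j=(\tilde g_j-g_j)\circ G_{j-1}$ has $C^r(\mathcal Q_1)$ norm at most $Y^{O(1)}/Y'$. Hence so does
\[
\theta_j-\id=\int_0^1DG_j^{-1}(G_j+\tau\Delta_j)\,\Delta_j\,d\tau.
\]
As long as $\norm{G-\id}_{C^r(\mathcal Q_0)}\le1$, we have $\norm{\theta_j\circ G-G}_{C^r(\mathcal Q_0)}=O(\norm{\theta_j-\id}_{C^r(\mathcal Q_1)})$. By induction, $\theta_t\circ\dots\circ\theta_1$ is within $tY^{O(1)}/Y'$ of the identity in $C^r(\mathcal Q_0)$. Composing with $G_t$ multiplies the error by $Y^{O(1)}$. None of these exponents depends on $C'$, so a large $C'$ suffices.
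\end{proof}

We next introduce a measure of distance from the identity. Let $\Omega(v,w)=Jv\cdot w$, so that $\Omega(X_H,\cdot)=dH$, and let $\beta=\frac12\Omega(x,dx)$. For a symplectic map $E=\id+e$, the form
\begin{equation}\label{eq:form}
\Omega(e,dx)+\tfrac12\Omega(e,de)=E^*\beta-\beta-\tfrac12d\,\Omega(x,e)
\end{equation}
is closed. If $E$ is a $C^m$ symplectic diffeomorphism supported in a cube, the form has a unique primitive $S_E$ that vanishes outside the cube. We call it the \emph{action} of $E$, and set
\[
[E]=\norm e_m+\norm{S_E}_0,\qquad[E]_N=[NE(\cdot/N)].
\]
The dilation by $N$ multiplies the action by $N^2$ and the $j$-th derivatives of $e$ by $N^{1-j}$. Let $G=\id+g$ be another such map, and let $G_\tau=\id+g_\tau$ be the flow of a compactly supported Hamiltonian $H_\tau$. Comparing differentials gives
\begin{equation}\label{eq:action}
S_{E\circ G}=S_E\circ G+S_G+\tfrac12\Omega(g,e\circ G),\qquad
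\partial_\tau S_{G_\tau}=H_\tau\circ G_\tau+\tfrac12\Omega(g_\tau,\partial_\tau g_\tau).
\end{equation}
For $a\le1$, the first identity and the chain rule yield
\begin{align}
[E],[G]\le a&\ \Longrightarrow\ [E\circ G]\le C_1a,\label{eq:comp}\\
\norm e_{m+1},[G]\le a&\ \Longrightarrow\ \norm{E\circ G-\id-e-g}_m+\norm{S_{E\circ G}-S_E-S_G}_0\le C_1a^2.\label{eq:add}
\end{align}
Here $C_1\ge1$ depends only on $d$ and $s$, and not on the size of the cube.

\begin{lemma}\label{lem:step}
There is $C_0=C_0(d,s)$ such that for every integer $\Lambda\ge2$ there are positive constants $\eta\le1$, $T$, $\kappa$, $c_*$ with the following property. Let $E$ be a $C^m$ symplectic diffeomorphism supported in a cube, with $[E]\le a$ and $0<a\le\eta$. Then there is a composition $\Phi$ of $T$ maps
\begin{equation}\label{eq:factor}
x\mapsto\xi+\kappa^{-1}\Pi_{\pm c_*a,\I}(\kappa(x-\xi)),\qquad|\xi|\le1,
\end{equation}
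whose selected cells lie in the $1$-neighborhood of the cube, such that $[\Phi\circ E]_\Lambda\le C_0\Lambda^{1-m}a$.
\end{lemma}

\begin{proof}
Write $E=\id+e$ and $S=S_E$. Below, $C$ is independent of $\Lambda$, while $O_\Lambda$ may depend on it. By \eqref{eq:form}, $\norm S_1\le Ca$ and $\norm{X_S-e}_0\le Ca^2$. Put $\kappa=\Lambda^{m+1}$ and $h_\kappa=\kappa^{2d}h(\kappa\,\cdot)/\int h$, with $h$ from Lemma~\ref{lem:lattice}. For $S_1=S*h_\kappa$ we have
\begin{gather*}
\norm{S-S_1}_0+\norm{e-e*h_\kappa}_{m-1}\le Ca/\kappa,\qquad\norm{e-e*h_\kappa}_m\le Ca,\\
\norm{X_{S_1}-e*h_\kappa}_m=O_\Lambda(a^2).
\end{gather*}

For an integer $M$, replace the convolution defining $S_1$ by its Riemann sum over the grid $\frac2{\kappa M}\Z^{2d}$. Round each value $S(\zeta)$ toward zero to $n_\zeta a/M$, where $n_\zeta\in\Z$ and $|n_\zeta|\le M$. This gives
\[
S_2=\frac aM\Big(\frac2{\kappa M}\Big)^{2d}\sum_\zeta n_\zeta h_\kappa(\cdot-\zeta).
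\]
Since $\norm S_1\le Ca$ and $h_\kappa\in C_c^{m+2}$, we have $\norm{S_2-S_1}_{m+1}=O_\Lambda(a/M)$. Fix $M=M(\Lambda)$ so that this is at most $a/\kappa$.

The grid consists of $M^{2d}$ cosets of $\frac2\kappa\Z^{2d}$, and $n_\zeta=\sum_{j=1}^M(\mathbf 1_{n_\zeta\ge j}-\mathbf 1_{n_\zeta\le-j})$. Hence $-S_2$ is a sum of $T=2M^{2d+1}$ functions
\[
H(x)=\pm c_*a\kappa^{-2}\sum_{\nu\in\I}h(\kappa(x-\xi)-\nu),\qquad\I\subset2\Z^{2d},\quad|\xi|\le1,
\]
where $c_*$ depends only on $\Lambda$, $d$ and $s$. To each of them associate the map \eqref{eq:factor}, taking $\eta\le a_0/c_*$. Its cells lie where required, because $n_\zeta=0$ outside the cube.

By \eqref{eq:pi} and \eqref{eq:form}, $dS_{\pi_a}=a\,dh+O(a^2)$. Integration across $Q_0$ gives $S_{\pi_a}=ah+O(a^2)$. The cells of one map \eqref{eq:factor} are disjoint. That map therefore equals $\id+X_H+O_\Lambda(a^2)$ in $C^{m+1}$, and its action is $H+O_\Lambda(a^2)$.

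Let $\Phi$ be the composition of the $T$ maps. Applying \eqref{eq:add} $T$ times, we find that $\Phi\circ E=\id+e'$ has $e'=e-X_{S_2}+O_\Lambda(a^2)$ in $C^m$, and action $S'=S-S_2+O_\Lambda(a^2)$. If $\eta$ is small, then
\[
\norm{S'}_0+\norm{e'}_{m-1}\le Ca/\kappa,\qquad\norm{e'}_m\le Ca.
\]
Consequently $[\Phi\circ E]_\Lambda\le C\Lambda^2a/\kappa+C\Lambda^{1-m}a=2C\Lambda^{1-m}a$.
\end{proof}

Following Zehnder (1977), we smooth a symplectic map by smoothing a generating function. For compactly supported $u$ with $\norm{D^2u}_0$ small, the maps $Z_u^\pm=\id\pm\frac12X_u$ are diffeomorphisms. Put
\[
F_u=Z_u^+\circ(Z_u^-)^{-1}=2(Z_u^-)^{-1}-\id.
\]
This is the implicit midpoint map of $u$. It is symplectic, because its derivative is the Cayley transform of a Hamiltonian matrix. Along a segment $u_\tau=u_0+\tau v$ of such functions, assumed smooth,
\begin{equation}\label{eq:HJ}
\partial_\tau F_{u_\tau}=X_{H_\tau}\circ F_{u_\tau},\qquad H_\tau=v\circ(Z^+_{u_\tau})^{-1}.
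\end{equation}
Indeed, since $(DZ^+)^TJ=J\,DZ^-$, both sides equal $(DZ^-)^{-1}X_v$ evaluated at $(Z^-)^{-1}(x)$.

\begin{lemma}\label{lem:red}
Let $F,W,W',\omega$ be as in Theorem~\ref{thm:G}, and let $\epsilon_0>0$. There are a word $\psi_0$ with compactly supported profiles and a function $u\in C^{s+1}$ vanishing outside $W'$ such that $\norm u_2\le\epsilon_0$ and $F=\psi_0\circ F_u$ near $W$. Moreover, $\norm u_{s+1}\le C$, and $D^{s+1}u$ has modulus of continuity at most $C(t+\omega(t))$.

The same $\psi_0$ serves all admissible maps in a $C^1(W')$-neighborhood of $F$, and for these $C$ depends only on a bound for their $C^s(W')$ norm.
\end{lemma}

\begin{proof}
Potentials can be approximated by polynomials, and every polynomial is a sum of polynomials in single linear forms. Compactly supported splines are $C^1$-dense on bounded intervals. So there are words $\psi_j$ with compactly supported profiles that converge to $F$ in $C^1(W')$.

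Let $V\supset W$ be a finite union of open balls whose closure lies in the interior of $W'$. By the inverse function theorem, for $x\in\overline V$ the point $F(x)$ has a preimage under $\psi_j$ that tends to $x$ uniformly. Since $\psi_j$ is injective, $E_j=\psi_j^{-1}\circ F=\id+e_j$ tends to the identity in $C^1(\overline V)$.

Shears preserve the integral of $\beta$ over closed curves. By passage to the limit so does $F$ on $V$, and hence so does $E_j$. Thus the form \eqref{eq:form} for $E_j$ has a primitive $S_j$ on $V$. Normalize it to vanish at a fixed point of each component. Then $S_j\to0$ uniformly.

Fix $\zeta\in C_c^\infty(V)$ equal to $1$ near $W$. For large $j$, the midpoint map $y_j=\id+e_j/2$ has an inverse near $\operatorname{supp}\zeta$, and this inverse is $C^1$-close to the identity. Since $dS_j=\Omega(e_j,dy_j)$, the function $\tilde u_j=S_j\circ y_j^{-1}$ satisfies
\[
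X_{\tilde u_j}=e_j\circ y_j^{-1}.
\]
Hence $\tilde u_j\in C^{s+1}$ and $\zeta\tilde u_j\to0$ in $C^2$. Take $\psi_0=\psi_j$ and $u=\zeta\tilde u_j$ for one large $j$. Near $W$ we have $Z_u^-\circ y_j=\id$ and $Z_u^+\circ y_j=E_j$, so $F_u=E_j$ there. The bounds on $u$ follow by differentiating the last display $s$ times, since $\psi_0^{-1}\in C^{s+1}$. Apart from admissibility, we used only that $\psi_0^{-1}\circ F$ is $C^1$-close to the identity, which is an open condition on $F$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:G}.}
We alternate smoothing and correction, as in Moser (1966), and distribute the cost geometrically over the scales, as in Siegel (2023). Fix an integer $\Lambda\ge\max(2,C_0C_1)$ and the corresponding constants of Lemma~\ref{lem:step}. Let $\epsilon_0$ be small, depending only on $d$ and $s$, and take $\psi_0,u$ from Lemma~\ref{lem:red}. Choose $\rho$ with $W'\subset[-\rho,\rho]^{2d}$. Let $w(t)$ be $(1+\norm u_{s+1})t$ plus the modulus of continuity of $D^{s+1}u$. Then
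\[
w(\Lambda t)\le\Lambda w(t),\qquad w(t)\le C(t+\omega(t)).
\]

\emph{Step 1: smoothing.} Fix a smooth kernel supported in $[-1,1]^{2d}$, with integral one and vanishing moments of orders $1,\dots,s+1$. Let $N_i=\Lambda^i$ and $u_0=0$. For $i\ge1$, let $u_i$ be the mollification of $u$ with this kernel at scale $1/N_i$. Taylor's formula gives
\begin{equation}\label{eq:moll}
\begin{aligned}
\norm{D^j(u-u_i)}_0&=O\big(N_i^{j-s-1}w(1/N_i)\big),&&0\le j\le s+1,\\
\norm{D^ju_i}_0&=O\big(N_i^{j-s-1}w(1/N_i)\big),&&s+1<j\le m+2.
\end{aligned}
\end{equation}
Likewise, $\norm{D^j(u-u_i)}_0$ for $j\le2$ and $\norm{D^ju_i}_0$ for $2\le j\le m+2$ are $O(N_i^{j-2}\epsilon_0)$. All constants in this step depend only on $d$ and $s$.

Put $F_i=F_{u_i}$ and $G_i=F_i\circ F_{i+1}^{-1}$. Dilation by $N_i$ replaces a generating function $v$ by $N_i^2v(\cdot/N_i)$. After this dilation, the derivatives of $u_i$ and $u_{i+1}$ of orders $2,\dots,m+2$ are $O(\epsilon_0)$, and
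\[
\norm{u_i-u_{i+1}}_{m+1}=O\big(\min\{\epsilon_0,N_i^{1-s}w(1/N_i)\}\big).
\]
By \eqref{eq:HJ}, the dilated $G_i$ is the time-one map of a Hamiltonian whose $C^{m+1}$ norm obeys the same bound. The variational equations and the second identity in \eqref{eq:action} now give
\[
[G_i]_{N_i}\le a_i:=C_2\min\{\epsilon_0,\ N_i^{1-s}w(1/N_i)\},
\]
with $C_2=C_2(d,s)$. Note that $a_{i+1}\ge\Lambda^{-s}a_i$. We require $C_1C_2\epsilon_0\le\eta$.

\emph{Step 2: correction.} We construct maps $\Theta_i=\Phi_{i-1}\circ\dots\circ\Phi_0$ such that $E_i=\Theta_i\circ F_i^{-1}$ satisfies
\begin{equation}\label{eq:ind}
[E_i]_{N_i}\le a_i.
\end{equation}
We start with $\Theta_0=E_0=\id$. If \eqref{eq:ind} holds, then $[E_i\circ G_i]_{N_i}\le C_1a_i\le\eta$ by \eqref{eq:comp}. Apply Lemma~\ref{lem:step} to the dilation of $E_i\circ G_i$ by $N_i$, and undo the dilation to obtain $\Phi_i$. Since $E_{i+1}=\Phi_i\circ E_i\circ G_i$ and $m=s+2$,
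\[
[E_{i+1}]_{N_{i+1}}\le C_0C_1\Lambda^{-s-1}a_i\le\Lambda^{-s}a_i\le a_{i+1}.
\]
Stage $i$ enlarges the supporting cube by at most $1/N_i$. So every factor of every $\Phi_i$ is supported in $\mathcal Q=[-\rho-3,\rho+3]^{2d}$, and maps $\mathcal Q$ onto itself.

\emph{Step 3: the error.} From now on constants may depend on $\rho$, $\psi_0$ and $\norm u_{s+1}$. Let $k$ be the first index with $N_k\ge(nL)^{1/(2d)}$, and put $\varepsilon=N_k^{r-s}w(1/N_k)$. Then $\varepsilon$ is bounded by the right side of \eqref{eq:main}. By \eqref{eq:ind}, $\norm{E_k-\id}_r=O(\varepsilon)$. The derivatives of $F_k$ of orders $1,\dots,s$ are bounded uniformly in $k$, so $\norm{\Theta_k-F_k}_r=O(\varepsilon)$.

To compare $F_k$ with $F_u$, let $y=(Z_u^-)^{-1}(x)$ and $y'=(Z_{u_k}^-)^{-1}(x)$. By \eqref{eq:moll},
\[
|F_u(x)-F_k(x)|=2|y-y'|=O\big(N_k^{-s}w(1/N_k)\big).
\]
For $1\le j\le r$, the derivative $D^jF_u(x)$ is a fixed smooth function of $D^2u(y),\dots,D^{j+1}u(y)$, and likewise for $F_k$. The difference of these derivatives is $O(\norm{u-u_k}_{j+1}+|y-y'|)$ if $j<s$, and $O(\norm{u-u_k}_{s+1}+w(|y-y'|))$ if $j=s$. Both are $O(\varepsilon)$. Since $\psi_0\in C^{r+1}$, we conclude that
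\[
\norm{F-\psi_0\circ\Theta_k}_{C^r(W)}=O(\varepsilon).
\]

\emph{Step 4: the size.} For $i<k$ put $\ell_i=\lceil LN_i/N_k\rceil$. Each of the $T$ factors of $\Phi_i$ is conjugate to a map $\Pi_{a,\I}$ by $x\mapsto\kappa(N_ix-\xi)$. By Lemma~\ref{lem:mask}, it coincides on $\mathcal Q$ with the corresponding conjugate of an $(O(N_i),\ell_i)$-block. Concatenate these words and append $\psi_0$. Because the factors preserve $\mathcal Q$, the resulting word equals $\psi_0\circ\Theta_k$ on $\mathcal Q$.

We have $k=O(\log n)=O(L)$, $N_k^{2d}=O(nL)$ and $N_k=O(n)$. So the length of the word is $O(\sum_{i<k}\ell_i)=O(L+k)=O(L)$, and its cost is at most a constant times
\[
\sum_{i<k}\Big(\frac{N_i^{2d-1}N_k}L+N_i+\ell_i\Big)=O\Big(\frac{N_k^{2d}}L+N_k+L\Big)=O(n).
\]

Each conjugated block is $O(L)$-tame, and so is $\psi_0$. On $\mathcal Q$, a prefix of the whole word is a composition of at most $Tk$ complete factors, followed by a prefix of one block or of $\psi_0$. After dilation by $N_k$, each complete factor has derivatives $O(1)$ of orders $1,\dots,r+1$. By \eqref{eq:chain}, all prefixes therefore have $C^{r+1}(\mathcal Q)$ norm $2^{O(L)}$.

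Apply Lemma~\ref{lem:stab} with $Y=2^{CL}$ and $C$ large. Since $L\ge\log_2n$, the additional error $1/Y$ is at most $t^{s-r+1}$. The G-SympNet obtained has all the stated properties.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:LA}.}
Take $L=n$ in Theorem~\ref{thm:G}, and split each gradient module into modules of width one. We convert these as in Jin et al.\ (2020). Consider $(p,q)\mapsto(p+ak\sigma(k\cdot q+b),q)$ with $k\ne0$. Choose an invertible matrix $K$ with first row $k^T$, and let $v(p,q)=(K^{-T}p,Kq+be_1)$. The module equals $v^{-1}\circ\mathcal N\circ v$, where $\mathcal N$ is the activation module with coefficient vector $ae_1$. Modules that change $q$ are treated symmetrically. Merging adjacent linear modules gives the required LA-SympNet.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
The set $\mathcal K^\gamma$ consists of admissible maps. It is compact in $C^1$ by the Arzel\`a--Ascoli theorem, since a compactly supported local diffeomorphism of $\R^{2d}$ is a diffeomorphism. Hence finitely many words $\psi_0$ suffice in Lemma~\ref{lem:red}, and the constant $C$ of Theorems~\ref{thm:G} and~\ref{thm:LA} is uniform on $\mathcal K^\gamma$. Also $\omega(t)=O(t^\alpha)$. Apply those theorems with $\lfloor n/C\rfloor$ in place of $n$, taking $L=\lfloor B/C\rfloor$ for (i) and $L=\lfloor n/C\rfloor$ for (ii). This gives the upper bounds.

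The lower bounds adapt the counting argument of Kolmogorov and Tikhomirov (1959) and the shattering argument of Yarotsky (2017). Fix $H\in C_c^\infty((0,1)^{2d})$ equal to $p_1^{r+1}/(r+1)!$ on $[\frac18,\frac78]^{2d}$. For small $a$, its flow $\phi^a$ adds $ap_1^r/r!$ to $q_1$ on $[\frac14,\frac34]^{2d}$.

Let $a=cN^{1-\gamma}$. For $\I\subset\{0,\dots,N-1\}^{2d}$, define $F_\I(x)=(\nu+\phi^a(Nx-\nu))/N$ on the cubes $(\nu+[0,1]^{2d})/N$ with $\nu\in\I$, and $F_\I(x)=x$ elsewhere. The $j$-th derivatives of $F_\I-\id$ are $O(cN^{j-\gamma})$ for $j\le s+1$. By interpolation, $F_\I\in\mathcal K^\gamma$ for a small fixed $c>0$.

Let $\tau=1/(4(r+1)N)$. For a map $G$, let $\Delta_\nu(G)$ be $\tau^{-r}$ times the $r$-th forward difference, with step $\tau$ in $p_1$, of the $q_1$-component of $G-\id$ at the center of the $\nu$-th cube. Then
\[
\Delta_\nu(F_\I)=cN^{r-\gamma}\mathbf 1_{\nu\in\I},\qquad|\Delta_\nu(G)-\Delta_\nu(G')|\le\norm{G-G'}_{C^r([0,1]^{2d})}.
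\]
Suppose that a class of networks approximates every $F_\I$ with error less than $\frac c2N^{r-\gamma}$. Then the tests $\Delta_\nu(\psi)>\frac c2N^{r-\gamma}$ realize all $2^{N^{2d}}$ subsets $\I$ as $\psi$ ranges over the class.

Splitting into modules of width one shows that there are $2^{O(nB)}$ G-SympNets with at most $n$ neurons and $B$-bit weights. In case (i) we therefore get $N^{2d}=O(nB)$.

For (ii) we use the theorem of Goldberg and Jerrum (1995), in the form given by Anthony and Bartlett (1999, Theorem 8.4). If membership in a set depending on $k$ real parameters can be decided with $t$ arithmetic operations and comparisons, then this family of sets has VC dimension at most $4k(t+2)$. After inserting modules with zero weights, all our networks belong to one architecture with $O(n)$ parameters. The test with input $\nu$ takes $O(n)$ operations. This applies to both kinds of SympNets and gives $N^{2d}=O(n^2)$.

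In each case, the least $N$ that violates the bound shows that the worst-case error is at least $\frac c2N^{r-\gamma}$, which is the claimed order.\hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anthony, M., Bartlett, P.L., 1999. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

Bartlett, P.L., Maiorov, V., Meir, R., 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10.

Bennett, C.H., 1973. Logical reversibility of computation. \emph{IBM Journal of Research and Development} 17.

Berger, P., Turaev, D., 2025. Generators of groups of Hamiltonian maps. \emph{Israel Journal of Mathematics} 267, 237--252.

Burby, J.W., Tang, Q., Maulik, R., 2020. Fast neural Poincar\'e maps for toroidal magnetic fields. \emph{Plasma Physics and Controlled Fusion} 63, 024001.

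Canizares, P., Murari, D., Sch\"onlieb, C.-B., Sherry, F., Shumaylov, Z., 2024. Symplectic neural flows for modeling and discovery. arXiv:2412.16787.

Feng, L., Tang, Y., Xie, Y., Zhang, R., Zhu, A., 2026. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623.

Goldberg, P.W., Jerrum, M.R., 1995. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Janik, K., Benner, P., 2025. Time-adaptive SympNets for separable Hamiltonian systems. arXiv:2509.16026.

Jin, P., Zhang, Z., Zhu, A., Tang, Y., Karniadakis, G.E., 2020. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks} 132, 166--179.

Kolmogorov, A.N., Tikhomirov, V.M., 1959. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Uspekhi Matematicheskikh Nauk} 14(2), 3--86.

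Moore, C., 1990. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64.

Moser, J., 1966. A rapidly convergent iteration method and non-linear partial differential equations I. \emph{Annali della Scuola Normale Superiore di Pisa} 20.

Siegel, J.W., 2023. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research} 24(357), 1--52.

Takahashi, M., Imada, M., 1984. Monte Carlo calculation of quantum systems. II. Higher order correction. \emph{Journal of the Physical Society of Japan} 53.

Tapley, B.K., 2024. Symplectic neural networks based on dynamical systems. arXiv:2408.09821.

Turaev, D., 2002. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity} 16, 123.

Yang, Y., He, J., 2025. Deep neural networks with general activations: Super-convergence in Sobolev norms. arXiv:2508.05141.

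Yarotsky, D., 2017. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.

Yarotsky, D., 2018. Optimal approximation of continuous functions by very deep ReLU networks. \emph{Conference on Learning Theory}.

Yarotsky, D., Zhevnerchuk, A., 2020. The phase diagram of approximation rates for deep neural networks. \emph{Advances in Neural Information Processing Systems} 33.

Zehnder, E., 1977. Note on smoothing symplectic and volume preserving diffeomorphisms. \emph{Lecture Notes in Mathematics} 597, Springer.

\endgroup
\end{document}
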